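\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Diag}{\mathrm{Diag}}

\begin{document}

\title{Decrease steps in the ellipsoid method revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Todd showed that the ellipsoid method for linear inequalities can make
guaranteed progress by decreasing the weight on a well-satisfied constraint.
We give a short, self-contained proof of his theorem, in which a single trial
step serves for every position of the constraint. The same step improves the
volume reduction factor from $\exp(-1/(8n))$ to $\exp(-1/(2n))$, and the
constant $1/2$ is best possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

The ellipsoid method of Yudin and Nemirovski \cite{yn} and Shor \cite{shor},
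which in Khachiyan's hands \cite{kha} gave the first polynomial algorithm for
linear programming, makes its progress from violated constraints. In dimension
$n$, each of these shrinks the volume of an ellipsoid enclosing the feasible
region by a factor $\exp(-1/(2(n+1)))$ or better. Burrell and Todd \cite{bt85}
described the ellipsoid by a vector of weights, one for each constraint, so that
an iteration raises one weight. Their description also underlies the oblivious
algorithm of Lamperski, Freund, and Todd \cite{LFT}.

More recently, Todd \cite[Theorem 3]{redux} proved that one can also profit by
lowering the weight of a constraint that the center satisfies with room to
spare. Either the ellipsoid collapses, or the constraint can be dropped at no
cost in volume, or the volume falls by a factor $\exp(-1/(8n))$. His proof, the
only one we know of, first computes the effect of a rank-one update on the
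inverse matrix, the center, and the right-hand side, and analyzes the derivative
of the volume. It then separates three ranges for the position of the
constraint, each with its own trial step and its own estimate. A further case
analysis compares the trial step with three critical step sizes.

Here we obtain the theorem from one completed square, one trial step, and one
appeal to convexity. The main point is how the step is measured. Wherever the
constraint lies, we remove just enough weight to raise the defining quadratic by
$4/n^2$ at the current center. One of Todd's two hypotheses then says that the
shape of the ellipsoid changes little, and the other that its center moves
little. Convexity takes the place of the analysis of the derivative.

The formulation, including the upper bound $\tilde g$ on the logarithmic volume,
is from \cite{redux}. Passing to the unit ball and combining two quadratic
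inequalities there is a standard device, found in Todd \cite{tomv} and used with
a negative multiplier in \cite[Theorem 2]{redux}. What we add is the choice of
step, its estimate, and the convexity argument for dropping a constraint. The
proofs use no result from these papers.

Section \ref{sec:rep} fixes the notation, and Section \ref{sec:dec} states and
proves the theorem. Section \ref{sec:sharp}, which is not needed for the
theorem, extracts the best constant from the same step.

\section{The ellipsoid representation}\label{sec:rep}

Let $P := \{y \in \R^n : l \le A^T y \le u\}$, where $A$ has nonzero columns
$a_1,\dots,a_m$ and $l<u$. The bounds stay fixed throughout, so we suppress them
in the notation. For $d \in \R^m$ put $D := \Diag(d)$ and
\[
q_d(y) := \sum_{i=1}^m d_i (a_i^T y - l_i)(a_i^T y - u_i),
\]
\[
E(d) := \{y : q_d(y) \le 0\}, \qquad f(d) := -\inf_y q_d(y).
\]
If $d \ge 0$, then $P \subseteq E(d)$. If $ADA^T$ is positive definite, then
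$q_d$ has a unique minimizer $\bar y$, and
\[
q_d(y) = (y-\bar y)^T ADA^T (y-\bar y) - f(d).
\]
When moreover $f(d)>0$, the set $E(d)$ is an ellipsoid with center $\bar y$, and
its squared volume is proportional to $f(d)^n/\det ADA^T$. As $\ln f \le f-1$,
the logarithm of this quotient is at most
\[
\tilde g(d) := n\,(f(d)-1) - \ln\det ADA^T,
\]
an expression that makes sense for either sign of $f(d)$.

\section{Decrease steps}\label{sec:dec}

Fix $d \ge 0$ with $ADA^T$ positive definite and $f(d)>0$, scaled so that
$f(d)=1$, and fix an index $j$. Define
\[
\gamma_j := \bigl(a_j^T (ADA^T)^{-1} a_j\bigr)^{1/2}, \qquad
\alpha := \frac{a_j^T \bar y - u_j}{\gamma_j}, \qquad
\beta := \frac{a_j^T \bar y - l_j}{\gamma_j},
\]
so that $\alpha<\beta$. With $e_j$ the $j$th unit vector, a decrease step
replaces $d$ by
\[
d_+(\sigma) := d + \frac{\sigma}{(1-\sigma)\gamma_j^2}\, e_j,
\qquad \sigma \le 0.
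\]
We write $d_+(-\infty)$ for the limit $d - \gamma_j^{-2} e_j$.

\subsection{The effect of a step}

Choose affine coordinates $z$ in which $q_d = \|z\|^2-1$, rotated so that
$z_1 = -a_j^T(y-\bar y)/\gamma_j$. Then
$(a_j^Ty-l_j)(a_j^Ty-u_j) = \gamma_j^2 (z_1-\alpha)(z_1-\beta)$, and hence
\begin{align*}
(1-\sigma)\, q_{d_+(\sigma)}
 &= (1-\sigma)(\|z\|^2-1) + \sigma (z_1-\alpha)(z_1-\beta) \\
 &= \Bigl(z_1 - \frac{\sigma(\alpha+\beta)}{2}\Bigr)^2
    + (1-\sigma)\sum_{i=2}^n z_i^2 - N(\sigma),
\end{align*}
where
\begin{equation}\label{eq:N}
N(\sigma) := 1 - \sigma - \sigma\alpha\beta
   + \Bigl(\frac{\sigma(\alpha+\beta)}{2}\Bigr)^2 .
\end{equation}
We read off that the step keeps $ADA^T$ positive definite and divides its
determinant by $1-\sigma$, and that
\[
\zeta(\sigma) := f(d_+(\sigma)) = \frac{N(\sigma)}{1-\sigma}.
\]
(Equivalent formulae appear in \cite[Proposition 2]{redux}.) Therefore
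\begin{equation}\label{eq:Delta}
\Delta(\sigma) := \tilde g(d_+(\sigma)) - \tilde g(d)
  = n\,(\zeta(\sigma)-1) + \ln(1-\sigma),
\end{equation}
and, whenever $N(\sigma)>0$,
\begin{equation}\label{eq:V}
V(\sigma) := \left(\frac{\vol\, E(d_+(\sigma))}{\vol\, E(d)}\right)^2
 = \zeta(\sigma)^n (1-\sigma)
 = \frac{N(\sigma)^n}{(1-\sigma)^{n-1}} \le e^{\Delta(\sigma)} .
\end{equation}

\subsection{Where to stop}

As $\sigma$ moves down from $0$, there are three reasons to halt.
\begin{itemize}
\item The weight runs out. Let $\sigma_0$ be the least $\sigma\in[-\infty,0]$
with $d_+(\sigma)\ge0$. Then $d_+(\sigma)\ge 0$ exactly when
$\sigma\ge\sigma_0$.
\item The ellipsoid collapses. Let $\sigma_\zeta$ be the largest negative zero
of $\zeta$, if there is one. For $(\alpha,\beta)=(-1,1)$, the only pair making
$N$ constant, $\zeta(\sigma)=1/(1-\sigma)$ vanishes in the limit and we set
$\sigma_\zeta:=-\infty$.
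\item The volume is least. If there is no $\sigma_\zeta$, let $\sigma_\eta$
minimize $V$ over $\sigma\le0$. The proof below shows that a minimizer exists.
\end{itemize}
These are the critical values of \cite{redux}. The proof does not need their
closed forms, which we record in Section \ref{sec:closed}.

\subsection{Guaranteed progress}

The following is Theorem 3 of \cite{redux}, with the constants $1/(4n)$ and
$1/(8n)$ there improved to $1/(3n)$ and $1/(6n)$.

\begin{theorem}\label{th:main}
Let $n\ge2$, and assume that
\[
\alpha\beta \le -\frac2n \qquad\text{and}\qquad
\max\{\alpha,-\beta\} \le -\frac2n .
\]
Then the negative number $\hat\sigma := 4/(n^2\alpha\beta)$ satisfies
\[
\tilde g(d_+(\hat\sigma)) \le \tilde g(d) - \frac{1}{3n}.
\]
In addition, at least one of the following holds:
\begin{itemize}
\item[(a)] $d_+(\sigma_\zeta)\ge0$ and $f(d_+(\sigma_\zeta))=0$;
\item[(b)] $f(d_+(\sigma_0))>0$ and
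$\vol\, E(d_+(\sigma_0)) \le \vol\, E(d)$;
\item[(c)] $d_+(\sigma_\eta)\ge0$, $f(d_+(\sigma_\eta))>0$, and
$\vol\, E(d_+(\sigma_\eta)) \le \exp\bigl(-\frac1{6n}\bigr)\, \vol\, E(d)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $k:=-\hat\sigma$, so that $\alpha\beta=-4/(n^2k)$. The first hypothesis says
that $0<k\le 2/n$. The second says that $\pm 2/n\in[\alpha,\beta]$, so
$(t-\alpha)(t-\beta)\le0$ at both points $t=\pm2/n$. Thus
\[
\frac{4}{n^2} + \frac2n\,|\alpha+\beta| - \frac{4}{n^2k} \le 0,
\qquad\text{that is,}\qquad
\frac{k\,|\alpha+\beta|}{2} \le \frac{1-k}{n}.
\]
Substituting in (\ref{eq:N}) gives
\[
N(\hat\sigma) \le 1+k-\frac{4}{n^2}+\frac{(1-k)^2}{n^2}
  = (1+k)\Bigl(1-\frac{3-k}{n^2}\Bigr).
\]
Since $k\le2/n$, we conclude that
\begin{equation}\label{eq:key}
\zeta(\hat\sigma) \le 1-\frac{3}{n^2}+\frac{2}{n^3}
\qquad\text{and}\qquad 1-\hat\sigma \le 1+\frac2n .
\end{equation}
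Now (\ref{eq:Delta}) and the inequality $\ln(1+x)\le x-x^2/2+x^3/3$ yield the
first assertion:
\[
\Delta(\hat\sigma) \le -\frac3n+\frac{2}{n^2}+\ln\Bigl(1+\frac2n\Bigr)
 \le -\frac1n+\frac{8}{3n^3} \le -\frac{1}{3n}.
\]

For the second assertion, we first dispose of the pair $(\alpha,\beta)=(-1,1)$,
for which $N\equiv1$. If $\sigma_0$ is finite, (\ref{eq:V}) gives (b). If not,
(a) holds because $q_{d_+(-\infty)}=\sum_{i\ge2}z_i^2$.

So let $N$ be nonconstant. If it has a negative zero, put
$\sigma_*:=\sigma_\zeta$. Otherwise the polynomial $N$ is positive on
$(-\infty,0]$, as $N(0)=1$, and grows at least linearly as $\sigma\to-\infty$.
Then $V\to\infty$ by (\ref{eq:V}), so $\sigma_\eta$ exists, with
\[
V(\sigma_\eta) \le V(\hat\sigma) \le e^{\Delta(\hat\sigma)} \le e^{-1/(3n)},
\]
and we put $\sigma_*:=\sigma_\eta$. If $\sigma_*\ge\sigma_0$, we have (a) or (c)
respectively.

If instead $\sigma_*<\sigma_0\le0$, then $N(\sigma_0)>0$ by the choice of
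$\sigma_*$. The inequality
\[
N(\sigma) \le (1-\sigma)^{1-1/n},
\]
which for $N(\sigma)>0$ just says $V(\sigma)\le1$, holds at $\sigma_*$ and at
$0$. Its left side is convex and its right side concave, so it holds at
$\sigma_0$ too. This is (b).
\end{proof}

\subsection{Formulae for the critical values}\label{sec:closed}

For comparison with \cite{redux}, we make the three stopping points explicit.
Deleting the $j$th term of $q_d$ leaves a convex quadratic in which $z_1^2$ has
coefficient $1-d_j\gamma_j^2$. Hence $d_j\gamma_j^2\le1$, and
\[
\sigma_0 = -\frac{d_j\gamma_j^2}{1-d_j\gamma_j^2},
\]
read as $-\infty$ if the denominator vanishes. A finite $\sigma_\zeta$ is the
largest negative root of
\[
4N(\sigma) = (\alpha+\beta)^2\sigma^2 - 4(1+\alpha\beta)\sigma + 4 .
\]
Under the hypotheses of the theorem we have $V(\sigma_\eta)<V(0)$, so
$\sigma_\eta$ is negative and $V'(\sigma_\eta)=0$. It is thus a root of
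$4n(1-\sigma)N'(\sigma)+4(n-1)N(\sigma)$, which equals
\[
-(n+1)(\alpha+\beta)^2\sigma^2
 + \bigl(2n(\alpha+\beta)^2+4(1+\alpha\beta)\bigr)\sigma - 4(1+n\alpha\beta).
\]
This polynomial is concave and positive at $0$, so $\sigma_\eta$ is its only
negative root.

These are the two polynomials by which $\sigma_\zeta$ and $\sigma_\eta$ are
determined in \cite[Section 5.2]{redux}. (Two displays there appear to be
misprinted: the numerator of $\sigma_0$ lacks the factor $\gamma_j^2$, and that
of $\sigma_\eta$ has $2(1+n\alpha\beta)$ for $2(1+\alpha\beta)$.) The limiting
step $\sigma=-\infty$ is taken in our proof only when $(\alpha,\beta)=(-1,1)$
and $d_j\gamma_j^2=1$. There the denominators of all three formulae in
\cite{redux} vanish, so some such convention is needed.

\section{The best constant}\label{sec:sharp}

Something is lost in passing from the volume to $\tilde g$, and we can recover
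it by using (\ref{eq:key}) directly.

\begin{proposition}
Theorem \ref{th:main} remains true with the factor $\exp(-1/(2n))$ in (c). On
the other hand, if $n\ge3$, $\alpha=-2/n$, and $\beta=1$, then the smallest
volume ratio over all $\sigma\le0$ is $\exp(-1/(2n)+O(n^{-2}))$.
\end{proposition}

\begin{proof}
The first bound in (\ref{eq:key}) factors as $(1-1/n)^2(1+2/n)$. Also,
$x\ln\frac{x+1}{x-1} = 2\sum_{i\ge0} x^{-2i}/(2i+1)$ decreases for $x>1$, so its
value at $n+1$ is below its value at $n$. Hence, whenever $\sigma_\eta$ is
defined,
\begin{align*}
V(\sigma_\eta) \le V(\hat\sigma)
 &\le \Bigl(\frac{n-1}{n}\Bigr)^{2n}\Bigl(\frac{n+2}{n}\Bigr)^{n+1} \\
 &\le \Bigl(\frac{n-1}{n}\Bigr)^{2n}\Bigl(\frac{n+1}{n-1}\Bigr)^{n}
  = \Bigl(1-\frac1{n^2}\Bigr)^n \le e^{-1/n}.
\end{align*}

If $\alpha=-2/n$ and $\beta=1$, then
$N(\sigma)=\bigl(1-\frac{n-2}{2n}\sigma\bigr)^2$ has no negative zero. Solving
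$V'=0$ gives $\sigma_\eta=-2n/((n-2)(n+1))$, and
\[
V(\sigma_\eta)
 = \Bigl(1+\frac1{n+1}\Bigr)^{n+1}\Bigl(1-\frac1{n-1}\Bigr)^{n-1}
 = \exp\Bigl(-\frac1n+O(n^{-2})\Bigr).
\]
Taking square roots gives both claims.
\end{proof}

A step of type (c) therefore meets the guarantee $\exp(-1/(2(n+1)))$ of an
ordinary iteration. In the count at the end of \cite[Section 5.3]{redux},
allowing decrease steps costs a factor of eight in the iteration bound, plus $m$
extra steps. A factor of four in this is due to the weaker volume estimate, and
it now disappears, leaving only the factor of two that pays for dropped
constraints.

\end{document}
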